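# High-Dimensional Quantile Regression under Strong Mixing: A Bahadur Representation without Stochastic Equicontinuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of quantile regression with many strongly mixing predictors allows fewer predictors when the data mix more slowly. This paper asks whether that trade-off is real. For the uniform approximation behind the usual proofs, it is. At every polynomial mixing rate, we construct a stationary median regression with $(\log T)^{2+o(1)}$ bounded regressors whose score is not stochastically equicontinuous. For the estimator, it is not. With $d\le T^{1/3}$ regressors, regression quantiles admit a Bahadur representation with remainder $T^{\epsilon}(d/T)^{3/4}$, under a polynomial mixing rate whose exponent does not depend on $d$. Up to the factor $T^\epsilon$, this is the remainder for independent data, and it gives asymptotic normality for $d\le T^{1/3-c}$. As an application, we obtain support recovery and normal limits in factor-augmented sparse quantile regression.

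**Keywords:** Quantile regression, strong mixing, Bahadur representation, factor model

**JEL Classification:** C21, C22, C38, C55

## 1 Introduction

Tail forecasts of output, inflation and housing draw on many persistent series, and their users want to know which series matter and by how much. Wang (2025) proposes a model for this setting, with a conditional quantile that loads on latent factors and on a few idiosyncratic components. The data are strongly mixing with $\alpha(l)\le\exp(-Cl^{r_\alpha})$, and the number of predictors must be of order $T^{r_p}$ with $r_p<r_\alpha$. Inference is left open. We ask whether slower mixing really reduces the number of quantile coefficients on which one can do inference.

The difficulty is that strong mixing controls one fixed event at a time. Distribution theory for regression quantiles concerns the events $\{\varepsilon_t\le\nu_t'\delta\}$ at an estimated $\delta\in\mathbb R^d$. The standard remedy is to control them uniformly in $\delta$, which is stochastic equicontinuity. A union bound does this at an exponential price in $d$. For $r_\alpha<1$, the available tail bounds pay that price only when $d$ is below $T^{r_\alpha/2}$. Under polynomial mixing they pay it only when $d$ is bounded.

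We first show that a better uniform bound cannot remove the obstacle. At any polynomial mixing rate, the nonlinear part of the score can be as large as its linear part, up to logarithms (Theorem 2).

Our main result is that the estimator is nevertheless asymptotically linear, with almost the same remainder as for independent data (Theorem 1). The approximation fails at some parameter values, but the estimator avoids them. To first order, the estimation error is a sum of scores. The scores outside any short window of dates supply enough noise to keep that sum away from the values at which the window misbehaves.

We then apply the result to the factor-augmented model, for every $r_\alpha>0$ and any polynomial number of predictors (Theorem 3).

### 1.1 Related Literature

First, the paper belongs to the literature on the representation of Bahadur (1966), whose exponent $3/4$ is exact (Kiefer, 1967). For independent data and growing $d$, He and Shao (2000) and Pan and Zhou (2021) obtain remainders of order $(d/T)^{3/4}$ up to logarithms. For fixed $d$, convexity can replace equicontinuity (Pollard, 1991), and normality under strong mixing is classical (e.g., Fitzenberger, 1998). We know of no representation with polynomially growing $d$ under polynomial strong mixing.

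Second, empirical process bounds for dependent data usually assume absolute regularity, which permits coupling with independent data (Yu, 1994; Pouzo, 2015; Deb and Mukherjee, 2024). Under strong mixing, the conditions of Andrews and Pollard (1994) require a mixing exponent that grows with the dimension. Faster mixing is treated by Merlevède, Peligrad, and Rio (2011) and, in the geometric case, by the preprint *The Empirical Process of Strongly Mixing Data* (2026). Our contribution concerns mixing that is slower than geometric.

Third, factor-augmented sparse quantile regression is studied by Wei et al. (2025) for independent data and by Wang (2025) for time series, building on Belloni and Chernozhukov (2011).

Several of our tools are borrowed. Delayed martingale decompositions appear in Abélès, Clerico, and Neu (2025). Our curvature bound is a martingale small-ball argument (Mendelson, 2015; Simchowitz et al., 2018). The counterexample uses a variant of the finite-field move-to-front chain of Brown (2000), and an estimate for products of projections in the spirit of Dymara and Januszkiewicz (2002). The main new ingredient is Proposition 1.

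### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $Pg=\int g\,dP$. The law of the data may change with $T$, but the constants in the assumptions do not. Positive constants $c,C$ do not depend on $T$, $d$ or $p$. Throughout, $T$ is sufficiently large.

### 1.3 Outline

Section 2 defines the model and the estimators. Section 3 states the results and proves the main theorem. Section 4 concludes. Appendix A contains the remaining proofs, and Appendix B states the three published results we use.

## 2 Methodology

### 2.1 The Model

Fix $\tau\in(0,1)$ and consider
$$Y_t=\nu_t'\phi_0+\varepsilon_t,\qquad \mathbb P(\varepsilon_t\le0\mid\nu_t)=\tau,\qquad \nu_t\in\mathbb R^d. \tag{1}$$
The restriction conditions only on current regressors. The scores $\psi_t\nu_t$, where $\psi_t=\tau-1\{\varepsilon_t\le0\}$, may therefore be serially correlated.

The leading example is the model of Wang (2025):
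$$X_t=Bf_t+u_t\in\mathbb R^p,\qquad Y_t=\mu_0+u_t'\theta_0+f_t'\gamma_0+\varepsilon_t. \tag{2}$$
Only $(Y_t,X_t)$ is observed, the number $r$ of factors is fixed and known, and $\theta_0$ has support $\mathcal S$. This is (1) with $\nu_t=(1,u_{t,\mathcal S}',f_t')'$ and $d=1+|\mathcal S|+r$.

### 2.2 The Estimators

Let $\rho_\tau(y)=y(\tau-1\{y\le0\})$. Given possibly estimated regressors $\check\nu_t$, the regression quantile is
$$\hat\phi\in\arg\min_\phi\ \frac1T\sum_{t=1}^T\rho_\tau(Y_t-\check\nu_t'\phi). \tag{3}$$

In model (2), let $\hat F$ be $\sqrt T$ times the top $r$ eigenvectors of $XX'$, and let $\hat U=X-\hat F\hat F'X/T$. Wang's estimator minimizes
$$\frac1T\sum_{t=1}^T\rho_\tau(Y_t-\mu-\hat u_t'\theta-\hat f_t'\gamma)+\lambda\|\theta\|_1. \tag{4}$$
Let $\hat{\mathcal S}$ collect the coordinates of its $\theta$-block that exceed $T^{-1/3}$ in absolute value. The *refitted estimator* $\hat\theta^{\rm re}$ is the $\theta$-block of (3) with regressors $(1,\hat u_{t,\hat{\mathcal S}}',\hat f_t')'$.

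## 3 Theory

### 3.1 Assumptions

**A.1 (Design).** *The sequence $Z_t=(\varepsilon_t,\nu_t)$ is strictly stationary, $\mathbb E\nu_t\nu_t'\succeq\kappa I$ for some $\kappa>0$, and $\|\phi_0\|\le C_\phi$. For all unit vectors $v$ and all $x>0$, $\mathbb P(|v'\nu_t|>x)\le2\exp(-C_mx^2)$.*

**A.2 (Density).** *The restriction in (1) holds. The conditional density $f(\cdot\mid\nu)$ of $\varepsilon_t$ is bounded and Lipschitz, uniformly in $\nu$, and $f(0\mid\nu)\ge\underline f>0$.*

**A.3 (Dependence).** *The strong mixing coefficients of $(Z_t)$ satisfy $\alpha(l)\le C_\alpha l^{-a}$.*

Here $\alpha(l)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(Z_t:t\le0)$ and $E'\in\sigma(Z_t:t\ge l)$. Wang's dependence condition implies A.3 for every $a$, whatever the value of $r_\alpha$.

**A.4 (Long-run variance).** *$\Omega=\sum_{t\in\mathbb Z}\mathbb E[\psi_0\psi_t\nu_0\nu_t']\succeq\kappa I$.*

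A.4 is the usual condition for a nondegenerate limit. It also provides the noise on which our proof relies.

### 3.2 Main Results

Define
$$J=\mathbb E[f(0\mid\nu_t)\nu_t\nu_t'],\qquad \delta^*=\frac1T\sum_{t=1}^TJ^{-1}\psi_t\nu_t,\qquad \Sigma=J^{-1}\Omega J^{-1}.$$

**Theorem 1.** *For all $\epsilon,\eta>0$ there is $a_0=a_0(\epsilon,\eta)$ with the following property. Suppose A.1–A.4 hold with $a\ge a_0$, let $d\le T^{1/3}$, and let $\xi_T\to0$ be nonrandom. With probability $1-O(T^{-\eta})$, for all regressors with $\max_t\|\check\nu_t-\nu_t\|\le\xi_T$, every solution of (3) satisfies*
$$\|\hat\phi-\phi_0-\delta^*\|\le T^\epsilon(d/T)^{3/4}+C\xi_T.$$

The errors in the regressors may depend on the whole sample in any way.

**Corollary 1.** *Fix $c_\star\in(0,1/3)$. Suppose A.1–A.4 hold with $a\ge a_0(c_\star)$, $d\le T^{1/3-c_\star}$, and $\max_t\|\check\nu_t-\nu_t\|=o_{\mathbb P}(T^{-1/2})$. For any nonrandom unit vectors $v=v_T$,*
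$$\sqrt T\,v'(\hat\phi-\phi_0)\big/\sqrt{v'\Sigma v}\ \Rightarrow\ N(0,1).$$

The usual route to these conclusions bounds the centered score uniformly over a ball of radius $\sqrt{d/T}$. For the intercept coordinate, this means bounding
$$\mathcal O_T=\sup_{\|\delta\|\le\sqrt{d/T}}\Big|\frac1T\sum_{t=1}^T\{g_\delta(Z_t)-\mathbb Eg_\delta(Z_t)\}\Big|,\qquad g_\delta(Z_t)=1\{\varepsilon_t\le\nu_t'\delta\}-1\{\varepsilon_t\le0\}.$$
One needs $\mathcal O_T=o_{\mathbb P}(T^{-1/2})$. For independent data, $\mathcal O_T$ is at most of order $(d/T)^{3/4}\sqrt{\log T}$. Under our assumptions it can be far larger.

**Theorem 2.** *Let $\tau=1/2$, and fix $a>0$ and $r_\alpha\in(0,1/3)$. Consider either of two cases:*

*(i) $\alpha(l)\le Cl^{-a}$, with a suitable $d_0\asymp(\log T)^2\log\log T$;*

*(ii) $\alpha(l)\le\exp(-cl^{r_\alpha})$, with a suitable $d_0\asymp T^{r_\alpha}\log T$.*

*For every $d\in[d_0,T^{1/3}]$ there is a model with that mixing rate, with $\nu_t\in\{-1,1\}^d$, and satisfying A.1, A.2 and A.4, in which with probability tending to one*
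$$\mathcal O_T\ge\frac1{32\sqrt{d_0}}\sqrt{\frac dT}.$$

For example, take $d=\lfloor T^{1/4}\rfloor$ and $a$ large. Then $\sqrt T\mathcal O_T\ge T^{1/8-o(1)}$, and yet Corollary 1 applies to the same model.

For the factor model we add one assumption. Let $\bar\nu_t=(1,u_t',f_t')'$.

**A.5 (Factors).** *A.1–A.3 hold with $\bar\nu_t$ in place of $\nu_t$. Also $\mathbb Ef_tf_t'=I_r$, $\mathbb Eu_tf_t'=0$ and $p\le T^{C_p}$. The entries of $B$ are bounded, and the eigenvalues of $B'B$ are of order $\Lambda$.*

**Theorem 3.** *Fix $c_\star\in(0,1/3)$ and let $e_T=\Lambda^{-1/2}+p/(\Lambda T)$. Suppose A.4 and A.5 hold with $a\ge a_0(c_\star,C_p)$, and*
$$d\le T^{1/3-c_\star},\qquad \sqrt d\,e_T\le T^{-1/2-c_\star},\qquad \min_{j\in\mathcal S}|\theta_{0j}|\ge2T^{-1/3}.$$
*Take $\lambda=T^{-1/2+c_\star/4}$. Then $\mathbb P(\hat{\mathcal S}=\mathcal S)\to1$ and*
$$\|\hat\theta^{\rm re}-\theta_{0,\mathcal S}-\delta^*_\theta\|=o_{\mathbb P}(T^{-1/2}),$$
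*where $\delta^*_\theta$ is the $\theta$-block of $\delta^*$. Hence every contrast of $\hat\theta^{\rm re}$ has the normal limit of Corollary 1.*

**Remark.** Theorem 3 requires $\Lambda/T\to\infty$, which is demanding but necessary under A.5. Take $r=1$, $B_1=0$, $\|B\|^2=\Lambda$ and $Y=X_1+f+\varepsilon$, with $f,u,\varepsilon$ independent standard normal. Let $x=1/(4\sqrt\Lambda)$, and let $\tilde B$ equal $B$ with first entry $x$. Consider the Gaussian model with loadings $\tilde B$, idiosyncratic covariance $I+BB'-\tilde B\tilde B'$, and $Y=(1-x)X_1+f+\sqrt{1+x^2}\,\varepsilon$. It gives the same law of $(X,Y)$, while $\theta_{01}$ differs by $x$.

### 3.3 Proof of Theorem 1

We may assume $\epsilon\le1/5$. Put $\ell=\lceil T^{\epsilon/4}\rceil$. Call a quantity *negligible* if, for every $A$, it is $O(T^{-A})$ once $a$ is large enough in terms of $A$ and $\epsilon$. An event holds *with high probability* if its complement has negligible probability.

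Let $n_*$ be the largest power of two not exceeding $T/(16\ell)$. Divide the sample into consecutive *windows* of length $n_*$, the last possibly shorter. Let $\mathcal G_t$ be generated by the $Z_s$ with $s\le t-\ell$ that lie in the window of $t$. Let $P_t$ be the law of $Z_t$ given $\mathcal G_t$, let $P$ be its marginal law, and put $\mu_t=P_t-P$. Then
$$g(Z_t)-Pg=\{g(Z_t)-P_tg\}+\mu_tg.$$

The first term is a delayed martingale difference, and its sum can be controlled uniformly in the parameter. Theorem 2 shows that this is impossible for the second term. We control it only at $\delta^*$, using the following result. Write $S_I=\sum_{s\in I}J^{-1}\psi_s\nu_s$ and $S=T\delta^*$.

**Proposition 1.** *Suppose A.1–A.4 hold and $d\le T$. Then*
$$\mathbb E\Big|\int m(z)\,e^{ik(z)'S}\,\mu_t(dz)\Big|$$
*is negligible, uniformly over $t\le T$ and nonrandom measurable functions $m,k$ with $|m|\le1$ and $\|k\|\le T^{-1/5}$.*

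Let $\varepsilon_t^*=\varepsilon_t-\nu_t'\delta^*$. Fix a smooth nonincreasing $G$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$, and put $\psi_h(x)=\tau-G(x/h)$. Lemma 3 in the Appendix deduces from Proposition 1 that the score $\psi_h$ nearly vanishes at $\delta^*$ and that the loss curves around $\delta^*$. Convexity then finishes the argument.

*Proof of Theorem 1.* Let $c_0$ be the constant in Lemma 3, and let $M\ge1$ be a constant chosen below. Set
$$h=\max\{\ell^3(d/T)^{3/4},(C_\phi+1)\xi_T\},\qquad \omega=4Mh/c_0.$$
Work on the event where Lemma 3 holds at both scales $h$ and $Mh$.

Fix a unit vector $v$. Let $y_t^0$ and $y_t^1$ be the residuals in (3) at $\phi_0+\delta^*$ and $\phi_0+\delta^*+\omega v$. Then
$$|y_t^0-\varepsilon_t^*|\le h,\qquad |y_t^1-\varepsilon_t^*+\omega v'\nu_t|\le h.$$

Put $R_t(y)=\rho_\tau(y)-\psi_h(\varepsilon_t^*)y$. Always $0\le R_t(y)\le|y|$. If $|\varepsilon_t^*|\ge h$, then $R_t(y)=|y|\,1\{y\varepsilon_t^*<0\}$. Lemma 3(ii) therefore gives $T^{-1}\sum_tR_t(y_t^0)\le Ch^2$.

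Lemma 3(iii) at scale $Mh$ supplies at least $cTMh$ dates with
$$\operatorname{sgn}(\varepsilon_t^*)\,y_t^1\le2Mh-4Mh+h\le-Mh.$$
Hence $T^{-1}\sum_tR_t(y_t^1)\ge cM^2h^2$. By Lemma 3(i),
$$\frac1T\sum_t\{\rho_\tau(y_t^1)-\rho_\tau(y_t^0)\}\ge cM^2h^2-Ch^2-\omega\Big\|\frac1T\sum_t\psi_h(\varepsilon_t^*)\check\nu_t\Big\|\ge(cM^2-CM)h^2.$$
For large $M$ this is positive for all $v$. By convexity, every minimizer lies within $\omega$ of $\phi_0+\delta^*$. Since $\ell^3=o(T^\epsilon)$, the theorem follows. ∎

*Proof of Corollary 1.* Take $\epsilon=c_\star/2$. The remainder is then $o_{\mathbb P}(T^{-1/2})$. Split $\sqrt Tv'\delta^*$ into blocks of length $\lfloor\sqrt T\rfloor$ separated by gaps of length $\ell$. By (B.2), the gaps and the final incomplete block contribute $o_{\mathbb P}(1)$. By (B.1), the characteristic function of the block sum factorizes up to a negligible error. The block variances sum to $v'\Sigma v+o(1)$, and (B.2) gives Lyapunov's condition. ∎

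## 4 Conclusion

Strong mixing at a sufficiently high polynomial rate preserves the classical range of dimensions in which regression quantiles are asymptotically linear, up to an arbitrarily small power of $T$. It does not preserve the uniform approximation from which that range is usually derived.

We have not optimized $a_0$, and the proof makes it large. Its smallest value remains open, as do the estimation of $\Sigma$ under the same conditions and inference without a minimum signal condition.

## A Proofs

### Proof of Proposition 1

For nonrandom $g$ with $|g|\le1$, (B.1) gives $\|\mu_tg\|_{L_2}\le C\alpha(\ell)^{1/4}$. The Cauchy–Schwarz inequality then gives the following rule.

*Replacement rule.* Consider a kernel
$$K(z,z')=\sum_\beta c_\beta\int g_{\beta,y}(z)\,\tilde g_{\beta,y}(z')\,Q(dy).$$
Suppose that the probability measure $Q$ and the functions $g,\tilde g$ are nonrandom, with $|g|,|\tilde g|\le1$. The $c_\beta$ may be arbitrary random variables with $\sum_\beta\|c_\beta\|_{L_2}\le T^C$, where $C$ does not depend on $a$. In an integral of $K$ against products of $P_t$ and $P$, replacing $P_t$ by $P$ causes an error with negligible $L_1$ norm.

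*Step 1: Blocks.* Let $W$ be the window of $t$. One side of $W$ contains at least $T/3$ dates. Let $n_0\asymp T^{1/5}$ be a power of two. Starting from the outer end of that side, cut off $\ell$ blocks of each length $n_0,2n_0,\dots,n_*$, in this order. Follow each block by a gap of $\ell$ dates. This uses at most $T/4$ dates.

Continue inward on both sides with blocks of length at most $n_*$, each followed by a gap, until only $W$ remains. A leftover piece of at most $\ell$ dates counts as a gap.

We obtain blocks $I_1,\dots,I_L$ with $L\le C\ell\log T$. For each $j$, the window and all later blocks lie on one side of $I_j$, at distance at least $\ell$. The gaps contain at most $T^{1/5}$ dates. Write
$$S=\tilde S+\Gamma,\qquad \tilde S=S_W+\sum_jS_{I_j},$$
where $\Gamma$ is the sum over the gaps.

Let $\varphi_j(b)=\mathbb Ee^{ib'S_{I_j}}$ and $\Psi_j=\varphi_1\cdots\varphi_j$, with $\Psi_0=1$ and $\Psi=\Psi_L$. We consider only $\|b\|\le2T^{-1/5}$. For an interval $I$ of length $n\ge n_0$, A.3 and A.4 give $\operatorname{Var}(b'S_I)\ge cn\|b\|^2$. A third-order expansion and (B.2) then give, for some constant $c_1>0$,
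$$|\mathbb Ee^{ib'S_I}|\le e^{-cn\|b\|^2}\qquad\text{if }n\|b\|^2\le c_1.$$

Suppose the groups of lengths $n_0,\dots,n$ are among the first $j$ blocks. Then
$$|\Psi_j(b)|\le\exp(-c\ell\min\{1,n\|b\|^2\}). \tag{5}$$
Indeed, if $n\|b\|^2\le c_1$, use the group of length $n$. Otherwise some group has a length $n'$ with $n'\|b\|^2\in(c_1/2,c_1]$.

Fix an even integer $D$. A block in the first group has $|I_j|\|b\|^2\le CT^{-1/5}$. Any later block is at most twice as long as those of the last completed group. Thus (5) yields
$$|\Psi_{j-1}(b)|\,(|I_j|\|b\|^2)^{D/2}\le C\ell^{-D/2},\qquad |\Psi(b)|\le e^{-cT\|b\|^2}+e^{-c\ell}. \tag{6}$$

*Step 2: Separating the blocks from the window.* Let $\mathcal H_j$ be generated by the observations in $W$ and in the blocks after $I_j$. Let $\zeta_j$ be the sum of $|\mathbb E[V\mid\mathcal H_j]-\mathbb EV|$ over all ordered products $V$ of at most $D$ coordinates of $S_{I_j}$. There are polynomially many such products, so $\mathbb E\zeta_j$ is negligible by (B.1). Taylor's formula and (B.2) give, for all $b$ simultaneously,
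$$\big|\mathbb E[e^{ib'S_{I_j}}\mid\mathcal H_j]-\varphi_j(b)\big|\le C(|I_j|\|b\|^2)^{D/2}+\zeta_j.$$

Condition successively on $\mathcal H_1,\mathcal H_2,\dots$, all of which contain $\mathcal G_t$. The error at stage $j$ is multiplied by $\Psi_{j-1}(b)$. By (6),
$$\mathbb E\sup_b\big|\mathbb E[e^{ib'\tilde S}\mid\mathcal G_t]-\Psi(b)\,\mathbb E[e^{ib'S_W}\mid\mathcal G_t]\big|\le CL\ell^{-D/2}+\sum_j\mathbb E\zeta_j. \tag{7}$$
Since $D$ is arbitrary, the left side is negligible.

*Step 3: The window.* Put $b=k(z)-k(z')$. The measure $\mu_t$ is $\mathcal G_t$-measurable. So by (7), up to a negligible error,
$$\mathbb E\Big|\int me^{ik'\tilde S}d\mu_t\Big|^2=\mathbb E\iint m(z)\overline{m(z')}\,\Psi(b)\,e^{ib'S_W}\,\mu_t(dz)\,\mu_t(dz'). \tag{8}$$

Expand $e^{ib'S_W}$ to order $D-1$. Since $\Psi$ is the characteristic function of a nonrandom law $Q$,
$$\Psi(b)=\int e^{ik(z)'y}e^{-ik(z')'y}\,Q(dy).$$
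Also, $(b'S_W)^j$ is a sum of $(2d)^j$ monomials in $k(z)$, $k(z')$ and $S_W$. The replacement rule applies, with the monomials in $S_W$ as coefficients. Each Taylor term is therefore negligible.

By (6), the Taylor remainder is at most
$$\mathbb E\iint\big(e^{-cT\|b\|^2}+e^{-c\ell}\big)(b'S_W)^D\,(P_t+P)(dz)\,(P_t+P)(dz').$$
The part with $e^{-c\ell}$ is negligible. The Gaussian factor is again a characteristic function, so we may replace $P_t$ by $P$. The integrating measure is then nonrandom, and (B.2) bounds the result by
$$C\sup_be^{-cT\|b\|^2}(n_*\|b\|^2)^{D/2}\le C\ell^{-D/2}.$$
Hence (8) is negligible, uniformly in $m$ and $k$.

*Step 4: The gaps.* In $\int me^{ik'\tilde S}e^{ik'\Gamma}d\mu_t$, expand $e^{ik'\Gamma}$ to order $D-1$. This gives polynomially many terms. Each is a monomial in $\Gamma$ times an integral as in (8), with $m$ multiplied by a monomial in $k$. Each is negligible by the Cauchy–Schwarz inequality.

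The remainder is at most $\mathbb E\int(k'\Gamma)^Dd(P_t+P)$. By the replacement rule and (B.2), this is $O(T^{-D/10})$ plus a negligible term. Since $D$ is arbitrary, the proof is complete. ∎

### Auxiliary Lemmas for Theorem 1

Let $\iota=1\{\|\nu\|_\infty\le\log T\}$. With high probability $\iota=1$ at all dates. Inserting $\iota$ changes the $P$-integrals below negligibly.

**Lemma 1 (Martingale part).** *Consider at most $e^x$ nonrandom functions with $|g|\le1/(2\vartheta)$, where $x\ge\log^2T$. With high probability, all of them satisfy*
$$\Big|\sum_t\{g(Z_t)-P_tg\}\Big|\le\vartheta\sum_tP_tg^2+C\ell^2x/\vartheta.$$

*Proof.* Split each window into progressions with step $\ell$. There are at most $C\ell^2$ progressions. Along each, the products of $\exp\{\pm\vartheta(g(Z_t)-P_tg)-\vartheta^2P_tg^2\}$ form a supermartingale, because $e^y\le1+y+y^2$ for $|y|\le1$. Apply Markov's inequality at level $e^{2x}$, take a union bound, and sum over the progressions. ∎

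**Lemma 2 (Conditional means at $\delta^*$).** *Let $\chi$ be a fixed smooth function with compactly supported derivative. Let $h\ge(d/T)^{3/4}$ and $m$ be nonrandom, with $|m|\le1$. With high probability, for all $t\le T$, all unit $v$ and all $0\le j\le4$,*
$$\Big|\int\iota\,m(z)\,(v'\nu)^j\,\chi\Big(\frac{\varepsilon-\nu'\delta^*}h\Big)\,\mu_t(dz)\Big|\le\frac1T.$$

*Proof.* Expand $(v'\nu)^j$ into at most $d^4$ monomials, each bounded by $\log^4T$ when $\iota=1$. It then suffices to show that the integral has negligible $L_1$ norm when $j=0$.

Write $\chi'(x)=\int\varkappa(y)e^{iyx}dy$, where $\varkappa$ is a Schwartz function. With $x=(\varepsilon-\nu'\delta^*)/h$ and $x_0=\varepsilon/h$,
$$\chi(x)=\chi(x_0)+\int\varkappa(y)\,\frac{e^{iyx}-e^{iyx_0}}{iy}\,dy.$$
The term $\chi(x_0)$ is covered by (B.1). The range $|y|>T^{1/30}$ is negligible. For any $A$, the range $|y|\le T^{-A}$ contributes $O(T^{1-A})$.

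On the remaining range, $\int|\varkappa(y)/y|\,dy=O(\log T)$. There we apply Proposition 1 with $k=0$ and with $k=-y\iota\nu/(Th)$. This is allowed because $\|k\|\le T^{1/30-1/4}\log T\le T^{-1/5}$. ∎

**Lemma 3 (Score and curvature).** *Under the assumptions of Theorem 1, there are constants $c_0,c,C$ with the following property. Let $h\to0$ be nonrandom, with $h\ge\ell^3(d/T)^{3/4}$. With high probability, $\|\delta^*\|\le\ell\sqrt{d/T}$ and:*

*(i) $\|T^{-1}\sum_t\psi_h(\varepsilon_t^*)\nu_t\|\le Ch$;*

*(ii) at most $CTh$ dates have $|\varepsilon_t^*|\le h$;*

*(iii) for every unit $v$, at least $cTh$ dates have $h\le|\varepsilon_t^*|\le2h$ and $\operatorname{sgn}(\varepsilon_t^*)\,v'\nu_t\ge c_0$.*

*Proof.* The bound on $\delta^*$ follows from (B.2). Write $\varepsilon_\delta=\varepsilon-\nu'\delta$.

The functions below are indexed by $\|\delta\|\le1$ and unit $v$, and are $T^2$-Lipschitz in these indices in the supremum norm. Using a net of mesh $T^{-5}$, Lemma 1 holds for all indices with $x=Cd\log^2T$. We may therefore set $\delta=\delta^*$, where Lemma 2 applies. Note that $\ell^2x=o(Th)$.

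(i) Take $g=\iota\,v'\nu\,[G(\varepsilon_\delta/h)-1\{\varepsilon\le0\}]$. By A.1 and A.2,
$$Pg=v'J\delta+O(h+\|\delta\|^2),\qquad Pg^2\le C(h+\|\delta\|).$$
Lemma 2, applied to $\chi=1,G,G^2$, transfers both estimates to every $P_t$ at $\delta=\delta^*$.

Choose $\vartheta=(d/T)^{1/4}/(2\log T)$. This is admissible in Lemma 1 because $|g|\le\sqrt d\log T$ and $d^3\le T$. We obtain
$$\Big|\frac1T\sum_tg(Z_t)-v'J\delta^*\Big|\le C\Big(h+\frac{\ell^2d}T+\vartheta\ell\sqrt{\frac dT}+\frac{\ell^2x}{\vartheta T}\Big)\le Ch.$$
Since $J\delta^*=T^{-1}\sum_t\psi_t\nu_t$, this proves (i).

(ii) Take $g=\iota\chi(\varepsilon_\delta/h)$, where $\chi$ is smooth and $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Lemma 2 gives $P_tg\le Ch$. Apply Lemma 1 with $\vartheta=1/2$.

(iii) Let $\chi$ be smooth, even and nonzero, with values in $[0,1]$ and support in $\{1\le|y|\le2\}$. Put $V=\operatorname{sgn}(\varepsilon_\delta)\,v'\nu$. For $0\le j\le4$, A.2 gives
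$$h^{-1}P[\iota\chi(\varepsilon_\delta/h)V^j]=\mathbb E[f(0\mid\nu)(v'\nu)^j]\int\chi(y)\operatorname{sgn}(y)^jdy+O(h+\|\delta\|).$$
The functions $\chi\operatorname{sgn}^j$ are smooth. By Lemma 2, at $\delta=\delta^*$ the measure $Q_t=h^{-1}\iota\chi(\varepsilon_\delta/h)P_t$ satisfies, uniformly in $t$ and $v$,
$$Q_t1\le C,\qquad Q_tV=o(1),\qquad c\le Q_tV^2\le C,\qquad Q_tV^4\le C.$$

Hölder's inequality gives $Q_t|V|\ge(Q_tV^2)^{3/2}/(Q_tV^4)^{1/2}\ge c$. Since $Q_tV=o(1)$, also $Q_tV_+\ge c$. On the other hand,
$$Q_tV_+\le2c_0C+\{CQ_t(V\ge2c_0)\}^{1/2}.$$
Thus $Q_t(V\ge2c_0)\ge c$ for a small constant $c_0$.

Finally, take $g=\iota\chi(\varepsilon_\delta/h)\min\{1,(V/c_0-1)_+\}$. Then $P_tg\ge ch$ and $g^2\le g$. Lemma 1 with $\vartheta=1/2$ gives $\sum_tg(Z_t)\ge cTh$. ∎

### Proof of Theorem 2

We first construct a mixing sequence that stays in a hidden hyperplane for $T$ dates.

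**Lemma 4.** *Let $4\le k_1\le\dots\le k_N$ be integers, let $n=1+\sum_jk_j$, and let $q$ be the power of two in $[8n^2,16n^2)$. There is a stationary sequence $(x_t)$, uniform on $\mathbb F_q^n$ and with a $GL_n(\mathbb F_q)$-invariant law, with two properties.*

*(i) If $T\le k_N2^{N-2}$, then $x_1,\dots,x_T$ span a proper subspace with probability at least $1-e^{-k_N/6}$.*

*(ii) Let $j_0,m\ge1$ be integers with $m\le l2^{-j_0}$, and with $m\le k_j/4$ for $j_0\le j<N$. Then*
$$\alpha(l)\le2^{-m}+e^{-m/4}+\sum_{j_0\le j<N}e^{-k_j/8}.$$

*Proof.* A flag is a chain of subspaces $0=V^0\subset V^1\subset\dots\subset V^n=\mathbb F_q^n$ with $\dim V^i=i$. To *update level $i$* is to redraw $V^i$ uniformly among the $q+1$ choices between $V^{i-1}$ and $V^{i+1}$. This preserves the uniform law on flags and acts on $L_2$ as an orthogonal projection $\Pi_i$.

Divide the levels $1,\dots,n-1$ into consecutive bands of sizes $k_1,\dots,k_N$. Draw independent depths $D_t\in\{1,\dots,N\}$ with $\mathbb P(D_t\ge j)=2^{1-j}$. At date $t$, update all levels in the first $D_t$ bands, from highest to lowest. Run the chain in its uniform stationary law. Let $x_t=0$ with probability $q^{-n}$, and otherwise let $x_t$ be a uniform nonzero vector of $V_t^1$. Uniformity and invariance are immediate.

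(i) Let $i=n-k_N$, the lowest level of the last band. We have $x_t\in V_t^i$, and each update of level $i$ adds at most one dimension to $V_0^i+\dots+V_t^i$. The number of such updates up to date $T$ is binomial with mean at most $k_N/2$. It is below $k_N$ with probability at least $1-e^{-k_N/6}$.

(ii) We may assume $j_0\le N$, since otherwise $j_0$ can be replaced by $N$.

*Step 1: A product containing every $\Pi_i$ has norm at most $1/2$ on centered functions.* Let $\Pi_I$ denote conditional expectation given the levels outside $I$. If $i\in I$, then $\Pi_i\Pi_I=\Pi_I$. We claim that for $i\notin I$,
$$\|\Pi_i\Pi_I-\Pi_{I\cup\{i\}}\|\le\sqrt{2/q}.$$

Let $g=\Pi_Ig$ with $\Pi_{I\cup\{i\}}g=0$, and condition on the levels outside $I\cup\{i\}$. Then $g$ is a centered function of $V^i$, which is uniform between the nearest fixed subspaces. Updating level $i$ leaves $V^i$ unchanged with probability $1/(q+1)$. Otherwise it moves $V^i$ to a uniform neighbor in the Grassmann graph. By (B.3),
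$$\|\Pi_ig\|^2=\langle g,\Pi_ig\rangle\le\frac2{q+1}\|g\|^2,$$
which proves the claim.

An error arises only the first time a level appears in the product. By induction, the product is within $n\sqrt{2/q}\le1/2$ of the expectation operator.

*Step 2: The past and the future are separated by $m$ such products.* Let $t_j(y)$ be the $y$-th date $t\ge1$ with $D_t\ge j$. Consider the event
$$t_{j_0}(m)\le l,\qquad t_{j+1}(m)\le t_j(k_j)\quad(j_0\le j<N).$$
By binomial tail bounds, it fails with probability at most $e^{-m/4}+\sum_{j_0\le j<N}e^{-k_j/8}$. It depends only on $(D_t)_{t\ge1}$, which is independent of the past. Condition on depths for which it holds.

Suppose level $i$ lies in band $j$ and has $w$ levels of that band below it. For $y=1,\dots,m$, define
$$c_y(i)=\begin{cases}t_{j_0}(y),&j<j_0,\\ \min\{t_j(y+w),\,t_{j+1}(y)\},&j_0\le j<N,\\ t_N(y),&j=N.\end{cases}$$
Level $i$ is updated at date $c_y(i)$, these dates increase strictly in $y$, and $c_m(1)\le l$. Within a band, $c_y(i+1)$ is either $c_y(i)$ or the next date at which level $i$ is updated. At a band boundary, our event ensures $c_y(i+1)=c_y(i)$.

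Let $\mathcal U_y$ be the set of updates $(t,i)$ with $1\le t\le c_y(i)$. Because levels are processed downward within a date, these properties imply that $\mathcal U_y$ contains, with each update, all earlier updates since date $1$ at the same or an adjacent level. Updates at nonadjacent levels commute. We may therefore perform $\mathcal U_1$, then $\mathcal U_2\setminus\mathcal U_1$, and so on, without changing the output of any update.

Each of these $m$ groups contains every level. The sequence $(x_t)_{t\ge l}$ is a function of the flag after $\mathcal U_m$ and of fresh randomness. By Step 1, the conditional probability of any future event given the past has standard deviation at most $2^{-m}$. This proves (ii). ∎

*Proof of Theorem 2.* In case (i), take $k_j=Kj$ with an integer $K\ge\max\{4,32a\}$, and $N=\lceil\log_2T\rceil$. For large $l$, apply Lemma 4(ii) with $j_0=\lceil\frac12\log_2l\rceil$ and $m=\lfloor Kj_0/4\rfloor$. This gives $\alpha(l)\le Cl^{-a}$, with $n\asymp\log^2T$.

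In case (ii), take $k_j=\lceil4\cdot2^{jr_\alpha/(1-r_\alpha)}\rceil$ and $N=\lceil(1-r_\alpha)\log_2T\rceil$. Use $j_0=\lceil(1-r_\alpha)\log_2l\rceil$ and $m=\lfloor l^{r_\alpha}/2\rfloor$. This gives $\alpha(l)\le Ce^{-l^{r_\alpha}/8}$, with $n\asymp T^{r_\alpha}$. Since $\alpha(l)\le1/4$, the prefactor can be absorbed into the exponent.

In both cases Lemma 4(i) applies. Put $d_0=n\log_2q$, and identify $x_t$, linearly over $\mathbb F_2$, with bits $x_{t0},\dots,x_{t,d_0-1}$. Let $\nu_t$ consist of an intercept, the signs $u_{tj}=1-2x_{tj}$ for $1\le j<d_0$, and $d-d_0$ further independent random signs.

Define $h$ by $1/(4h)=\lceil\sqrt{d_0T/d}\rceil$. Let $f(y)=\frac12(1+\cos\pi y)$ on $[-1,1]$. A variable with this density is uniform modulo one, so the parity of $\lfloor y/(2h)+1/2\rfloor$ is a fair bit. Using fresh randomness at each date, draw $\varepsilon_t$ from $f$ conditioned on this parity being $x_{t0}$. Set $Y_t=\varepsilon_t$.

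The mixing bound is unchanged. The error $\varepsilon_t$ has density $f$ and is independent of $\nu_t$. Both conditional laws are symmetric, so the signs of the errors are independent across dates and independent of all regressors. Thus A.1, A.2 and A.4 hold, with $\Omega=I/4$.

By invariance, a proper span of $x_1,\dots,x_T$ contains the basis vector of bit $0$ with probability at most $1/q$. So with probability tending to one, some $\mathbb F_2$-linear functional vanishes on the span and not on that vector. That is, there is a set $A$ with
$$x_{t0}\equiv\sum_{j\in A}x_{tj}\pmod2\qquad\text{for all }t\le T.$$

Put $y_t=\varepsilon_t-h\sum_{j\in A}u_{tj}$. Then
$$\Big\lfloor\frac{y_t+h|A|}{2h}+\frac12\Big\rfloor=\Big\lfloor\frac{\varepsilon_t}{2h}+\frac12\Big\rfloor+\sum_{j\in A}x_{tj}$$
is always even. Hence some interval $[b,b+h]\subset[-3h,3h]$ contains no $y_t$.

For each fixed $A$, however, the marginal density of $y_t$ on $[-3h,3h]$ is at least $1-Ch\sqrt{d_0}\ge1/2$. Consider the two parameters with slopes $h1_A$ and intercepts $b$ and $b+h$. Both have norm at most $h\sqrt{d_0+9}\le\sqrt{d/T}$. The sample means of $g_\delta$ at these parameters coincide, while the population means differ by at least $h/2$. Therefore
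$$\mathcal O_T\ge\frac h4\ge\frac1{32}\sqrt{\frac d{d_0T}}.\qquad∎$$

### Proof of Theorem 3

Take $\epsilon=c_\star/2$, so that $\ell\asymp T^{c_\star/8}$. The threshold for $a$ may now also depend on $C_p$. All bounds below hold with high probability.

*Step 1: Factors.* Let $v$ be a unit vector determined by the observations at least $\ell$ dates before $t$, or by those at least $\ell$ dates after $t$. Applying (B.1) to the $p^D$ monomials gives $\mathbb E(v'u_t)^D\le C$ for even $D$. Hence $|v'u_t|\le\ell$.

Taking $v=u_s/\|u_s\|$ for $|s-t|\ge\ell$, and bounding the other terms directly,
$$\frac1{\Lambda T}\max_t\sum_s|u_t'u_s|\le C\ell\log^2T\Big(\frac p{\Lambda T}+\frac{\sqrt p}\Lambda\Big)=o(1). \tag{9}$$
Here we used $\sqrt p/\Lambda\le\sqrt Te_T^{3/2}\le T^{-1/4}$. It follows that $\|U\|^2=o(\Lambda T)$. Since $F'F/T=I+o(1)$, Weyl's inequality shows that the top $r$ eigenvalues of $X'X/T$ are of order $\Lambda$.

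Collect these eigenvalues in the diagonal matrix $\hat\Lambda$, and put $W=X'\hat F\hat\Lambda^{-1}/T$ and $H=W'B$. Then $\hat F=XW=FH'+UW$ and $\|W\|\le C\Lambda^{-1/2}$. So the singular values of $H$ tend to one. As in Bai (2003), expand
$$u_t'W\hat\Lambda=u_t'B\,\frac{F'\hat F}T+\Big(\frac1T\sum_su_t'u_sf_s'\Big)H'+\frac1T\sum_s(u_t'u_s)\,u_s'W.$$

The first term is $O(\sqrt\Lambda\log T)$. In the second, the dates with $|s-t|<\ell$ contribute $O(\ell p\log^3T/T)$. By (B.2), the columns of $T^{-1}\sum_{s\le t-\ell}u_sf_s'$ and of the corresponding future sum have norm at most $\ell\sqrt{p/T}$. These sums therefore contribute $O(\ell^2\sqrt{p/T})$. By (9), the third term is $o(\Lambda)\max_s\|W'u_s\|$. Hence $\max_t\|W'u_t\|\le C\ell^2e_T$.

Put $\check f_t=H^{-1}\hat f_t$, $\check u_t=X_t-B\check f_t$ and $\tilde\nu_t=(1,\check u_t',\check f_t')'$. Then
$$\max_t\|\tilde\nu_t-\bar\nu_t\|_\infty\le C\ell^2e_T=o\big((dT)^{-1/2}\big). \tag{10}$$
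Replacing $(\hat u_t,\hat f_t)$ by $(\check u_t,\check f_t)$ only reparameterizes the unpenalized factor coefficients. It changes neither the $\theta$-block of (4) nor the refitted estimator.

*Step 2: Selection.* Let $\zeta=\sqrt d\lambda=o(T^{-1/3})$, $h=M\zeta$ and $\omega=16h/c_0$, where $M$ is a large constant. Suppose the reparameterized minimizer of (4) is farther than $\omega$ from the truth. By convexity, some perturbation $\delta$ of the truth with $\|\delta\|=\omega$ does not increase (4).

Let $y_t$ be the residual at that point, and put $R_t=\rho_\tau(y_t)-\psi_ty_t\ge0$. By (10), the residuals at the truth are within $\zeta$ of $\varepsilon_t$. By (B.2) and (10), $\|T^{-1}\sum_t\psi_t\tilde\nu_t\|_\infty\le\lambda/2$, and at most $CT\zeta$ dates have $|\varepsilon_t|\le\zeta$. Writing $\delta_{\rm out}$ for the part of $\delta$ outside the $d$ active coordinates, we get
$$\frac1T\sum_tR_t+\frac\lambda2\|\delta_{\rm out}\|_1\le\frac32\zeta\omega+C\zeta^2\le2\zeta\omega. \tag{11}$$
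Thus $v=\delta/\omega$ satisfies $\|v\|_1\le5\sqrt d$.

We now use Maurey's sampling argument. The vector $v$ is the mean of a random vector that equals either zero or $\pm5\sqrt d$ times a coordinate vector. Average $\lceil d\log^4T\rceil$ independent copies. By Hoeffding's and Markov's inequalities, some realization $\tilde v$ has
$$\|\tilde v-v\|\le1/2,\qquad \max_t|\bar\nu_t'(\tilde v-v)|\le c_0/4.$$
The possible averages form a nonrandom set with logarithmic cardinality at most $x=Cd\log^5T$, and $\ell^2x=o(Th)$.

The proof of Lemma 3(iii) applies to $\bar\nu_t$ at the fixed center $\delta=0$, for the directions $\tilde v/\|\tilde v\|$. Its functions are then nonrandom, so (B.1), applied to polynomially many monomials, takes the place of Lemma 2. We obtain $cTh$ dates with $h\le|\varepsilon_t|\le2h$ and $\operatorname{sgn}(\varepsilon_t)\,\bar\nu_t'\delta\ge4h$.

On these dates $R_t\ge h$, by (10). So (11) gives $cM^2\zeta^2\le32M\zeta^2/c_0$, which is false for large $M$. The estimation error is therefore $O(\zeta)=o(T^{-1/3})$, and $\hat{\mathcal S}=\mathcal S$.

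*Step 3: Refitting.* By (10), the $d$ active regressors are estimated with $\xi_T=o(T^{-1/2})$. Theorem 1 and Corollary 1 complete the proof. ∎

## B Useful Results

**(B.1) Covariance inequality** (Rio, 2017, Chapter 1). Suppose a random variable $V$ and a σ-field $\mathcal H$ are determined by observations on opposite half-lines at distance at least $\ell$. Then
$$\mathbb E\big|\mathbb E[V\mid\mathcal H]-\mathbb EV\big|\le C\alpha(\ell)^{1/2}\|V\|_{L_2}.$$
For $\mathcal H$-measurable $V'$, also $|\operatorname{Cov}(V,V')|\le C\alpha(\ell)^{1/2}\|V\|_{L_4}\|V'\|_{L_4}$.

**(B.2) Moment inequality** (Rio, 2017, Theorem 2.2). Let $D$ be even and let A.3 hold with $a>D$. If $V_t$ is a centered function of $Z_t$ with $\|V_t\|_{L_{2D}}\le1$, then for every finite set $I$,
$$\mathbb E\Big(\sum_{t\in I}V_t\Big)^D\le C|I|^{D/2}.$$

**(B.3) Grassmann graphs** (Brouwer, Cohen, and Neumaier, 1989, Theorem 9.3.3). Join two $m$-dimensional subspaces of $\mathbb F_q^n$ when they meet in dimension $m-1$. This graph is connected and regular. With $[k]=(q^k-1)/(q-1)$, its eigenvalues are
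$$q^{j+1}[m-j][n-m-j]-[j],\qquad 0\le j\le\min\{m,n-m\}.$$
In particular, every nontrivial eigenvalue is at most $1/q$ times the degree.
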